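# The Size of Deadlocks in Clustering under Overlapping Existential Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An existential constraint requires every cluster to contain at least $c$ objects of a given pivot set. Tung, Han, Lakshmanan and Ng handle such a constraint by moving from one valid clustering to another, and they leave overlapping pivot sets open. We ask how many clusters must be allowed to change in one step if every valid clustering is to be reachable. For $m$ pivot sets and fixed $c$, we determine the logarithm of this number in the worst case, up to a factor polynomial in $m$. It is $(3/2^{2/3})^m\approx 1.89^m$ for $c=1$, and $2^m$ for every $c\ge2$. The lower bounds come from tightly constrained instances in which $O(\log\log k)$ pivot sets force all $k$ clusters to change at once. On these instances, pivot movement and deadlock cycles of any length achieve no finite approximation ratio from an unfavorable start. We also show that the largest Markov complexity of a 0/1 matrix with $m$ rows has logarithm $2^m$, up to a factor polynomial in $m$.

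## 1 Introduction

A natural way to cluster under hard constraints is to find one valid clustering and improve it step by step. Tung et al. [THLN01] developed this approach for existential constraints. They observed that a tight constraint can block every single move, and they resolved such *deadlocks* by shifting objects around a cycle of clusters. Their algorithm extends to several disjoint pivot sets. For overlapping pivot sets, they noted that finding an initial solution is NP-hard and left the problem for future work.

Suppose that an initial solution is supplied. We study how large the steps of a refinement algorithm must then be.

**Valid Clustering:** We are given a finite data set $D$, *pivot sets* $W_1,\dots,W_m\subseteq D$, and positive integers $c$ and $k$. A partition $(Cl_1,\dots,Cl_k)$ of $D$ is *valid* if $|Cl_i\cap W_j|\ge c$ for all $i$ and $j$. We call $c$ the *threshold*.

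**Jump Number:** A *$\rho$-jump* turns one valid clustering into another while changing at most $\rho$ clusters. The *jump number* $J_c(m)$ is the least $\rho$ such that, for all $D$, $k$ and $W_1,\dots,W_m$, any two valid clusterings are joined by a sequence of $\rho$-jumps.

Throughout, logarithms are binary, $[m]=\{1,\dots,m\}$, and
$$\gamma=3/2^{2/3}=1.8898\ldots$$

**Theorem 1.** As $m\to\infty$,
$$\gamma^m/m^{O(1)}\ \le\ \log J_1(m)\ \le\ O(m\gamma^m),$$
and for every fixed $c\ge 2$,
$$2^m/m^{O(1)}\ \le\ \log J_c(m)\ \le\ O(2^m m\log m).$$

The last upper bound follows by a standard argument. Our contributions are the two lower bounds and the smaller upper bound for $c=1$.

Section 2 classifies the moves available to a refinement algorithm, and Section 3 reviews related work. We prove the upper bounds in Section 4 and the lower bounds in Section 5. Section 6 gives the consequences for cluster refinement and for Markov bases, and Section 7 concludes.

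## 2 A Taxonomy of Moves

We distinguish three ways of passing between valid clusterings.

1. **Pivot movement:** One object changes cluster. This is the first phase of the algorithm of [THLN01].
2. **Cycle moves:** Some distinct clusters are arranged in a cycle, and each passes some of its objects to its successor. This includes the deadlock resolution of [THLN01]. We limit neither the length of the cycle nor the number of objects passed.
3. **Jumps:** The objects of at most $\rho$ clusters are redistributed arbitrarily among those clusters.

When the pivot sets are disjoint, 2-jumps suffice. For each pivot set, move pivots from clusters that have more than their target number to clusters that have fewer. Then swap pivots into place and move the other objects freely. Overlap makes the opposite extreme possible.

**Definition 1 (Total Deadlock).** An instance is a *total deadlock* if its valid clusterings fall into two nonempty classes such that clusterings from different classes never have a cluster in common. □

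A total deadlock with $k$ clusters shows that $J_c(m)\ge k$.

The *type* of an object $o$ is $S(o)=\{j: o\in W_j\}$. Swapping two objects of the same type always preserves validity.

## 3 Related Work

With fixed representatives and lower bounds on cluster sizes, the best assignment is a minimum-cost flow [BBD00]. Sequences of cyclic exchanges between partitions with prescribed sizes are studied in [BDF+25]. Neither setting has overlapping constraints.

The closest notion to the jump number is the *Markov complexity* of a matrix [SS03], defined in Section 6. Koyama, Ogawa and Takemura [KOT14] study the variant in which all parts obey the same equations, and prove that changing three parts at a time suffices for two-way transportation constraints. Onn, Thoma and Vladoiu [OTV22] show that the dimensions of a matrix do not bound its Markov complexity when its entries may grow. They ask for the best bound for 0/1 matrices in terms of the number of columns; our parameter is the number of rows.

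Exponential lower bounds are known for incidence matrices of complete bipartite graphs [BO09, KT12]. These concern Graver complexity, which can be larger than Markov complexity. We know of no earlier lower bound on the Markov complexity of 0/1 matrices that is doubly exponential in the number of rows.

Our proofs use several known ideas.

- The two-level use of the Steinitz lemma in Section 4 is from Eisenbrand, Hunkenschröder and Klein [EHK18]. Lassota and Ligthart [LL25] apply it to matching systems with a few extra equations. We show that threshold one gives such a system with only $\gamma^m$ extra equations.
- Lemma 3 adapts Alon's random covering of the complement of a bounded-degree graph [Alo86].
- Lemma 4 combines the hashing method of Coppersmith and Winograd [CW90] with weights in the manner of Strassen [Str91]. The growth rate in its four-part case is due to Christandl, Vrana and Zuiddam [CVZ19]; see also [AVZ19]. We include a proof because we need the loss to be polynomial.

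## 4 Jumps That Always Suffice

The Steinitz lemma, in the form of [GS80], holds for any norm on $\mathbb R^d$. It says that vectors of norm at most $\Delta$ with sum zero can be ordered so that every partial sum has norm at most $d\Delta$.

**Lemma 1.** Consider a finite multiset of vectors in $\mathbb Z^d$ with sum zero.

(a) If all entries have absolute value at most $\Delta$, it can be partitioned into zero-sum parts of size at most $(2d\Delta+1)^d$.

(b) If each vector has at most two nonzero entries, each equal to $\pm1$, it can be partitioned into zero-sum parts of size at most $(2d+1)^2$.

**Proof:** Suppose that in some order the partial sums, including the empty one, take at most $N$ values. Then some nonempty run of at most $N$ consecutive vectors has sum zero. We remove it and repeat the argument. Part (a) now follows from the Steinitz lemma.

For (b), build the order greedily. If the current sum is zero, add any vector. Otherwise choose a nonzero coordinate of the sum, and add a remaining vector with the opposite sign there. One exists because the total is zero, and adding it does not increase the $\ell_1$-norm. All partial sums thus have $\ell_1$-norm at most 2, and there are at most $(2d+1)^2$ such integer vectors. □

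We regard an integer vector $g$ as a multiset of $\|g\|_1$ signed unit vectors. Partitioning this multiset *splits* $g$ into *pieces*. If $p,p'\ge0$, then adding any collection of the pieces of $p'-p$ to $p$ leaves a nonnegative vector.

### 4.1 Arbitrary Thresholds

**Theorem 2.** $\log J_c(m)=O(2^m m\log m)$, uniformly in $c$.

**Proof:** Let $A$ be the $m\times 2^m$ matrix whose columns are the indicator vectors of the types. Take two valid clusterings. Let $x_i,x_i'$ count the objects of each type in their $i$-th clusters, and let $u_i=Ax_i-c\mathbf 1$ and $u_i'=Ax_i'-c\mathbf 1$ be the surpluses.

The vector $(x_i'-x_i,\,u_i'-u_i)$ lies in the kernel of $[A\mid -I]$. By Lemma 1(a), it splits into kernel pieces of $\ell_1$-norm at most $\Delta=(2m+1)^m$. The $x$-parts of all pieces, over all $i$, sum to zero. By Lemma 1(a) again, the pieces can be grouped into bundles of at most $(2^{m+1}\Delta+1)^{2^m}$ pieces whose $x$-parts sum to zero.

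Apply the bundles one at a time. Counts and surpluses remain nonnegative. Each bundle preserves the total number of objects of each type in the clusters it affects, so it is realized by a jump on those clusters. At the end the counts agree with the target, and swaps of objects of equal type complete the transformation. □

### 4.2 Threshold One

When $c=1$, each constraint in a cluster can be made the responsibility of one object. At most two objects of the cluster are then responsible for more than a third of the constraints.

**Definition 2 (Annotation).** An *annotation* of a clustering gives each object $o$ a *duty* $U(o)\subseteq S(o)$ so that, in each cluster, every $j\in[m]$ belongs to the duty of exactly one object. The nonempty duties in a cluster thus partition $[m]$. The *profile* of the annotation is $(x,y)$, where $x_P$ counts the clusters with partition $P$, and $y_{S,U}$ counts the objects with type $S$ and duty $U$. □

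For $c=1$, a clustering is valid exactly when it has an annotation. If $n_S$ is the number of objects of type $S$, every profile satisfies
$$\sum_{U\subseteq S}y_{S,U}=n_S\qquad (S\subseteq[m]),\tag{1}$$
$$\sum_{P\ni U}x_P-\sum_{S\supseteq U}y_{S,U}=0\qquad(\emptyset\ne U\subseteq[m]),\tag{2}$$
$$\sum_P x_P=k.\tag{3}$$

**Theorem 3.** $\log J_1(m)=O(m\gamma^m)$.

**Proof:** Annotate the two given clusterings.

*Connecting the profiles.* Call equation (3), and the equations (2) with $|U|\le m/3$, *heavy*. Call the others *light*. With $H$ the binary entropy function, the number of heavy equations is
$$h=\sum_{0\le j\le m/3}\binom mj\le 2^{H(1/3)m}=\gamma^m .$$
There are at most $2^{m+1}$ light equations. Every variable occurs in at most two of them, with coefficients $\pm1$, because a partition has at most two parts larger than $m/3$.

By Lemma 1(b), the difference of the profiles splits into pieces of $\ell_1$-norm at most $\Delta=(2^{m+2}+1)^2$ that preserve the light equations. Each piece changes the left side of each heavy equation by at most $\Delta$. By Lemma 1(a), these pieces combine into pieces that preserve all equations and have norm at most
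$$L=\Delta(2h\Delta+1)^h=2^{O(m\gamma^m)}.$$
The profiles are therefore joined by a sequence of nonnegative integer solutions of (1)–(3), with consecutive solutions at $\ell_1$-distance at most $L$.

*Realizing one step.* Suppose the current profile is $(x,y)$ and the next solution is $(x',y')$. For each $P$, let $\min(x_P,x'_P)$ clusters keep the partition $P$. Give the other clusters new partitions so as to obtain $x'$, which is possible by (3). Using (1), change as few duties as possible to obtain $y'$.

Let $Q$ be the set of clusters that received a new partition or contain an object with a new duty. Then $|Q|\le L$, and the clusters outside $Q$ are still correctly annotated. By (2), for each nonempty $U$, the clusters in $Q$ together hold exactly as many objects of duty $U$ as their partitions require. Redistribute these objects accordingly, leaving objects with empty duty in place. This is an $L$-jump to a clustering with profile $(x',y')$.

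*Equal profiles.* It remains to connect two annotated clusterings with the same profile. First swap the contents of whole clusters until each cluster has its target partition. Next swap objects of equal type, exchanging both their places and their duties, until each object has its target duty. Then swap objects of equal nonempty duty into their target clusters. Finally move the objects with empty duty one at a time. Every one of these steps is a 2-jump. □

## 5 Constructing a Total Deadlock

Fix $c$, and put
$$(r,\theta,\beta)=\begin{cases}(3,1,\gamma)&\text{if }c=1,\\ (4,2,2)&\text{if }c\ge2.\end{cases}$$

**Theorem 4.** For every sufficiently large $m$, there is a total deadlock with $m$ pivot sets, threshold $c$, and $\log k\ge\beta^m/m^{O(1)}$.

Together with Theorems 2 and 3, this proves Theorem 1.

We build a chain of gadgets in which a change in one gadget forces a change twice as large in the next. Exponentially many gadgets must share the same pivot sets, so some unintended clusters will also satisfy the constraints. To exclude them we assign weights to the objects. Intended clusters have weight zero, unintended ones have positive weight, and the whole data set has weight zero. The weights are used only in the proof.

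### 5.1 Roles and Filters

**Lemma 2.** Suppose the objects are divided into $r$ *roles* of $k$ objects each, and each pivot set $W_j$ has its own threshold $c_j\in[c]$. By adding $c-1$ roles of $k$ objects each and $\binom{r+c-1}{c}$ pivot sets, we can obtain an instance with uniform threshold $c$ and the following property. A $k$-clustering is valid exactly when each cluster has one object of every role and its original objects satisfy the original constraints.

**Proof:** Add all objects of $c-c_j$ of the new roles to $W_j$. For every choice of $c$ roles, make their union a new pivot set.

Each new pivot set has $ck$ objects, so a valid clustering has exactly $c$ of them in each cluster. There are more than $c$ roles. Comparing two choices that differ in one role shows that a cluster has equally many objects of all roles, hence one of each. Given this, the enlarged $W_j$ with threshold $c$ expresses the original constraint. The converse is immediate. □

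We describe the intended clusters by a hypergraph whose vertices have roles $1,\dots,r$. A *transversal* is a tuple with one vertex of each role, and every edge is a transversal. The objects will be copies of vertices.

**Lemma 3.** Suppose every vertex of role 2 lies in exactly two edges. Color the other vertices with $N\ge2$ colors, using no color in two roles. Say that a transversal *resembles* an edge if they have the same vertex of role 2 and the same colors in the other roles. There are $O(\log N)$ vertex sets, called *filters*, such that a transversal meets all filters exactly when it resembles an edge.

**Proof:** Mark each color independently with probability $1/2$. Let $W$ consist of the vertices with marked colors, together with every vertex of role 2 that lies in an edge with no marked color. A transversal that resembles an edge always meets $W$.

Suppose $\tau$ resembles neither of the edges $e,e'$ through its vertex of role 2. Each of $e,e'$ has a color that $\tau$ lacks. With probability at least $2^{-5}$, these one or two colors are marked and the at most three colors of $\tau$ are not. In that event $\tau$ misses $W$.

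The event depends only on the colors of $\tau,e,e'$, so there are at most $N^9$ events to consider. By the union bound, with positive probability each occurs at least once in $O(\log N)$ independent trials. □

### 5.2 A Weighted Code

Let $w$ be a large multiple of 6, and let $s=\theta w/r$. A *cover* is an $r$-tuple of $s$-subsets of $[w]$ in which every element lies in at least $\theta$ sets. Since $rs=\theta w$, every element then lies in exactly $\theta$ sets.

**Lemma 4.** There are $q=\Omega(\beta^w/w^5)$ covers $(X_1^x,\dots,X_r^x)$, $x\in[q]$, and integers $\omega_i(x)$ with the following properties.

(a) The sets $X_1^x$ are distinct, and $0\le\omega_1(x)<2^\lambda$ for an integer $\lambda=O(w)$.

(b) If $(X_1^{x_1},\dots,X_r^{x_r})$ is a cover, then $\sum_i\omega_i(x_i)\ge0$, with equality exactly when $x_1=\dots=x_r$.

**Proof:** Put $M=2^{2w/3}$ if $r=3$, and $M=3^{w/2}$ if $r=4$. Take a prime $p$ with $24M\le p\le48M$. Choose $\varphi\in\mathbb F_p^w$ and $\alpha_1,\dots,\alpha_{r-1}\in\mathbb F_p$ independently and uniformly. Identifying sets with their indicator vectors, define
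$$h_i(X)=\alpha_i+\varphi\cdot X\quad(i<r),\qquad h_r(X)=\sum_{i<r}\alpha_i+\varphi\cdot(\theta\mathbf 1-X).$$
Every cover satisfies
$$h_1(X_1)+\dots+h_{r-1}(X_{r-1})\equiv h_r(X_r)\pmod p.\tag{4}$$

Call a cover *level* if $h_1(X_1),\dots,h_{r-1}(X_{r-1})$ all equal one integer $\eta$ with $0\le(r-1)\eta<p$. There are at least $p/3$ choices of $\eta$. Because of the random offsets $\alpha_i$, a given cover is level with probability at least $1/(3p^{r-2})$, and this event is independent of $\varphi$.

Call a cover *even* if the $\binom r\theta$ possible membership patterns of an element occur equally often. The number of even covers is the largest of at most $(w+1)^5$ multinomial coefficients with sum $\binom r\theta^w$. It is therefore at least $\binom r\theta^w/(w+1)^5$.

Two distinct covers are *rivals* if they agree in some position. Fix an even cover $X$ and condition on its being level. For a rival $X'$, put $d_i=X_i'-X_i$. These vectors have entries in $\{0,\pm1\}$, their sum is zero, and at least one of them is zero. If $X'$ is level, then $\varphi\cdot d_i$ is the same for all $i<r$. Since $p>3$, it follows that $\varphi\cdot d_i=0$ for all $i$. This has probability at most $1/p$.

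If $r=4$ and the covers agree in exactly one position, the probability is at most $1/p^2$. Indeed, if the three nonzero $d_i$ were proportional over $\mathbb F_p$, they would be equal up to sign, and could not sum to zero.

For $r=3$, the cover $X$ has at most $3M$ rivals. For $r=4$, it has at most $4\cdot3^w=4M^2$ rivals. Of these, at most $6\cdot2^{2w/3}\le6M$ agree with it in two positions. This is because any two sets of an even cover have a symmetric difference of size $2w/3$, and they determine the patterns of all elements outside it. The expected number of level rivals is thus at most $3M/p$ or $4M^2/p^2+6M/p$, respectively. Both are less than $1/2$.

Keep the even level covers that have no level rival. For some outcome of the random choices, their number is
$$q\ \ge\ \frac{\binom r\theta^w}{6(w+1)^5p^{r-2}}=\Omega(\beta^w/w^5).$$
Let $\eta_x$ be the value of $\eta$ for the $x$-th kept cover. Set $\omega_i(x)=\eta_x^2$ for $i<r$, and $\omega_r(x)=-(r-1)\eta_x^2$. Part (a) holds because no two kept covers are rivals and $p=2^{O(w)}$.

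For a cover as in (b), equation (4) gives $\sum_{i<r}\eta_{x_i}\equiv(r-1)\eta_{x_r}$. Both sides lie in $[0,p)$, so they are equal as integers. Hence
$$\sum_{i\le r}\omega_i(x_i)=\sum_{i<r}(\eta_{x_i}-\eta_{x_r})^2\ge0 .$$
The sum is zero if all $x_i$ are equal. Conversely, if it is zero, the cover is level. It agrees with the kept cover $x_i$ in position $i$, so it equals that cover, for every $i$. Thus all $x_i$ are equal. □

### 5.3 Hexagons and Wires

The $s$-subsets of $[w]$ can be listed, each once, so that consecutive sets share $s-1$ elements (the revolving-door order [NW78]). Number the covers of Lemma 4 so that $X_1^1,\dots,X_1^q$ appear in the list in this order.

We now define a hypergraph $\Gamma$. Each vertex $v$ has a set $X(v)\subseteq[w]$ and a weight $\omega(v)$. The weight of a transversal is the sum of the weights of its vertices. When $r=3$, all vertices of role 4 below are omitted.

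**Hexagons.** At each *site* $x\in[q]$, create the following vertices:

- four *ports* $in_x^+,\ in_x^-,\ out_x^+,\ out_x^-$ of role 1;
- $B_{x,u}$ of role 2 and $C_{x,u}$ of role 3, for $u\in\mathbb Z_3$;
- $Z_x$ of role 4.

A vertex of role $i$ at site $x$ has set $X_i^x$ and weight $\omega_i(x)$. The site has six edges:

| Plus edges | Minus edges |
|---|---|
| $(in_x^+,\ B_{x,0},\ C_{x,0},\ Z_x)$ | $(in_x^-,\ B_{x,0},\ C_{x,1},\ Z_x)$ |
| $(out_x^+,\ B_{x,1},\ C_{x,1},\ Z_x)$ | $(out_x^-,\ B_{x,1},\ C_{x,2},\ Z_x)$ |
| $(out_x^+,\ B_{x,2},\ C_{x,2},\ Z_x)$ | $(out_x^-,\ B_{x,2},\ C_{x,0},\ Z_x)$ |

On the vertices $B_{x,u}$ and $C_{x,u}$, these edges form a hexagon in which plus and minus edges alternate.

**Fillers.** Let $\Lambda=\{0,\pm1,\pm2,\pm4,\dots,\pm2^{\lambda-1}\}$. For each $\delta\in\Lambda$, create a vertex $F_\delta$ of role 3, with set $\emptyset$ and weight $-\delta$. Create a vertex $F_*$ of role 4, with set $[w]$ and weight 0. Fillers are shared by all wires. They allow a wire to join ports of different weights.

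**Wires.** A *wire* of length $L$ from a port $A_0$ to a port $A_L$ has new vertices $A_1,\dots,A_{L-1}$ of role 1 and $T_1,\dots,T_L$ of role 2. The sets $X(A_\ell)$ have size $s$, and we require
$$|X(A_{\ell-1})\cap X(A_\ell)|\ge s-1,\qquad \delta_\ell:=\omega(A_\ell)-\omega(A_{\ell-1})\in\Lambda .$$
Put $X(T_\ell)=[w]\setminus(X(A_{\ell-1})\cap X(A_\ell))$ and $\omega(T_\ell)=-\omega(A_{\ell-1})$. For each $\ell\in[L]$, the wire has the two edges
$$(A_{\ell-1},\,T_\ell,\,F_0,\,F_*)\qquad\text{and}\qquad(A_\ell,\,T_\ell,\,F_{\delta_\ell},\,F_*).$$

For each $x<q$ and each sign $\sigma$, run a wire from $out_x^\sigma$ to $in_{x+1}^\sigma$. Its first $\lambda$ steps keep the set $X_1^x$ and change the weight from $\omega_1(x)$ to $\omega_1(x+1)$, using the binary expansion of the difference. Its remaining steps keep the weight and follow the list to $X_1^{x+1}$. The two wires between sites $x$ and $x+1$ use the same sequence $(\delta_\ell)$.

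Finally, run wires of length one from $in_1^+$ to $in_1^-$ and from $out_q^+$ to $out_q^-$. Every port is now an end of exactly one wire, and every vertex of role 2 lies in exactly two edges.

An integer function on the edges is *balanced* if, at every vertex, its values on the incident edges sum to zero.

**Lemma 5.** The balanced functions are the integer multiples of one function $g$. At site $x$, this function equals $(-2)^{x-1}$ on the plus edges and $-(-2)^{x-1}$ on the minus edges.

**Proof:** Balance at the vertices $B_{x,u}$ and $C_{x,u}$ says that the edges of sign $\sigma$ at site $x$ have a common value $\sigma y_x$. Balance at the new vertices of a wire says that its $2L$ edges have values $a,-a,\dots,a,-a$ for some $a$.

The port $out_x^\sigma$ lies in two hexagon edges, and $in_{x+1}^\sigma$ lies in one. The wire between them therefore starts with the value $-2\sigma y_x$ and ends with $2\sigma y_x$, which forces
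$$y_{x+1}=-2y_x .$$
The wire from $in_1^+$ to $in_1^-$ must have the values $-y_1,y_1$, and the wire from $out_q^+$ to $out_q^-$ must have the values $-2y_q,2y_q$. So $y_1$ determines the function.

Conversely, for any integer $y_1$, these values are balanced at all vertices considered so far. They are also balanced at each $Z_x$. At the fillers, corresponding edges of the two wires between consecutive sites cancel, and the two edges of each remaining wire cancel each other. Take $y_1=1$ to obtain $g$. □

### 5.4 The Valid Clusterings

We color the vertices outside role 2. Every filler has its own color. The vertex $C_{x,u}$ has color $(C,u)$, and all $Z_x$ share one color.

The color of a vertex of role 1 consists of its *kind* ($in^+$, $in^-$, $out^+$, $out^-$, or inner wire vertex) and a number. Choose the numbers greedily, so that distinct vertices whose sets share at least $s-1$ elements get different numbers. Each $s$-set is the set of at most $2\lambda+4$ vertices of role 1, and it shares at least $s-1$ elements with at most $w^2$ $s$-sets. So $O(w^3)$ colors suffice, and Lemma 3 gives $O(\log w)$ filters.

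Call a transversal *admissible* if it meets every filter and every element of $[w]$ lies in at least $\theta$ of its sets.

**Lemma 6.** Every edge of $\Gamma$ is admissible and has weight zero. Every other admissible transversal has positive weight.

**Proof:** Edges meet all filters by Lemma 3. A hexagon edge carries a cover and has weight zero by Lemma 4. In a wire edge, the sets of roles 1 and 2 have union $[w]$, and $F_*$ covers every element once more when $\theta=2$. Its weight is zero by the choice of the weights of $T_\ell$ and the fillers.

Now let $\tau$ be admissible. It resembles some edge $e$.

Suppose $e$ is a hexagon edge. By the coloring, the vertices of $\tau$ have the same names as those of $e$, except that they may lie at other sites $x_1,\dots,x_r$. Here $x_2$ is the site of $e$. Their sets form a cover. By Lemma 4(b), either $\tau$ has positive weight, or all the sites agree and $\tau=e$.

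Suppose $e=(A,T,F_\delta,F_*)$ is a wire edge. Then $\tau=(A',T,F_\delta,F_*)$, where $A'$ has the color of $A$. Admissibility gives $X(A')\supseteq[w]\setminus X(T)$. This last set has at least $s-1$ elements and is contained in $X(A)$. The choice of numbers forces $A'=A$, so $\tau=e$. □

**Proof of Theorem 4:** Write $g=g^+-g^-$, where $g^+$ and $g^-$ are nonnegative with disjoint supports. For each vertex $v$, create
$$b_v=\sum_{e\ni v}g^+(e)=\sum_{e\ni v}g^-(e)$$
objects that are copies of $v$. Each role then has $k=\sum_e g^+(e)=\sum_e g^-(e)$ objects. Site $q$ alone shows that $k\ge3\cdot2^{q-1}\ge2^q$.

For each $j\in[w]$, let the copies of the vertices with $j\in X(v)$ form a pivot set with threshold $\theta$. For each filter, let the copies of its vertices form a pivot set with threshold 1. Apply Lemma 2, and give the added objects weight zero. Ignoring these added objects, a clustering is valid exactly when each cluster is a copy of an admissible transversal.

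The data set can be divided into $g^+(e)$ copies of each edge $e$, so its total weight is zero. By Lemma 6, every cluster of every valid clustering is therefore a copy of an edge.

Let $z(e)$ count the copies of $e$ in a valid clustering. Then $z-g^+$ is balanced, so $z=g^++tg$ for an integer $t$. Since $z\ge0$ and $g$ takes both signs, $t\in\{0,-1\}$. Hence
$$z=g^+\qquad\text{or}\qquad z=g^-.$$
Both cases occur, by the definition of $b_v$. Their supports are disjoint, so the instance is a total deadlock.

For fixed $c$, it has $w+O(\log w)$ pivot sets. Given $m$, choose $w=m-O(\log m)$ so that this number is at most $m$, and repeat a pivot set to reach exactly $m$. Then $\log k\ge q\ge\beta^m/m^{O(1)}$. □

## 6 Discussion: Cluster Refinement and Markov Complexity

The *dispersion* of a clustering is the sum of the distances, or squared distances, from the objects to the best representatives of their clusters. The *locality graph* of [THLN01] has all $k$-clusterings as nodes, and joins two nodes if they differ by the movement of one pivot.

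**Corollary 1.** The objects of the instance in Theorem 4 can be placed on a line so that the optimal dispersion is zero, and some valid clustering $\mathcal{CL}$ has the following properties.

(a) Every clustering reached from $\mathcal{CL}$ by valid pivot movements, cycle moves and $(k-1)$-jumps has positive dispersion.

(b) Every path in the locality graph from $\mathcal{CL}$ to an optimal valid clustering contains at least $k/2-1$ consecutive invalid nodes.

**Proof:** Fix a clustering in the class $g^-$, and place the objects of its $i$-th cluster at the point $i$. Up to the order of its clusters, it is the only $k$-clustering of dispersion zero. Let $\mathcal{CL}$ be any clustering in the class $g^+$.

A pivot movement or a $(k-1)$-jump leaves some cluster unchanged, so it cannot leave this class. For cycle moves, consider a cluster that is a copy of a plus edge at site 1. No other edge contains two of its vertices of roles 1, 2 and 3. In the class $g^-$, the corresponding three objects must therefore lie in three different clusters. After a cycle move they lie in at most two. This proves (a).

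For (b), two successive valid nodes of the path belong to different classes. All $k$ clusters change between them, while each step changes only two. □

Next, let $A$ be an integer matrix. A *fiber* is the set of all tuples $(x_1,\dots,x_k)$ of nonnegative integer vectors with prescribed values of $Ax_1,\dots,Ax_k$ and of $\sum_i x_i$. The *Markov complexity* of $A$ is the least $\rho$ such that every fiber, for every $k$, is connected by steps that change at most $\rho$ of the $x_i$.

**Corollary 2.** Let $MC(m)$ be the largest Markov complexity of a 0/1 matrix with $m$ rows. Then
$$2^m/m^{O(1)}\le\log MC(m)\le O(2^m m\log m).$$

**Proof:** The proof of Theorem 2 gives the upper bound, with equal columns treated as one type and the surpluses omitted.

For the lower bound, use Theorem 4 with $c=2$ and $m-1$ pivot sets. Every cluster of a valid clustering has five objects. Give $A$ one column for each vertex of $\Gamma$ and one for the role added in Lemma 2. Such a column has a 1 in row $m$, and in each row $j<m$ for which its objects lie outside $W_j$. Add the first $m-1$ unit vectors as slack columns.

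A solution of $Ax=(3,\dots,3,5)^{\mathsf T}$ describes five objects of which at least two lie in each $W_j$, together with their slack. The total slack of a valid clustering is determined by the data set. So the tuples that describe valid clusterings form exactly one fiber. Tuples from the two classes differ in all $k$ components. □

## 7 Conclusions

With disjoint pivot sets, changing two clusters at a time reaches every valid clustering. With $m$ overlapping pivot sets, the number required is doubly exponential in $m$ in the worst case, and cycle moves do not remove the obstacle. The inner base is $3/2^{2/3}$ for threshold one and 2 for every larger fixed threshold.

We have not determined the polynomial factors in Theorem 1. Our examples also use objects that belong to a constant fraction of the pivot sets. The jump number when each object belongs to only a few pivot sets is a question for future work.
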